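# On Finding Non-Gaussian Directions by SGD Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basic task of independent component analysis: finding the one direction along which $d$-dimensional isotropic data are not Gaussian. If the hidden source first differs from a Gaussian in its $k$-th moment, efficient algorithms are believed to need about $d^{k/2}$ samples. Online SGD needs about $d^{k-1}$, and the known way to close this gap is to smooth the loss explicitly.

We prove that sampling without replacement closes it. For every $k\ge3$, the last iterate of constant-step SGD without replacement, run on one neuron with a suitable contrast function, recovers the direction from $d^{k/2}\,\mathrm{polylog}(d)$ samples in polynomial time.

For sources with negative excess kurtosis, no nonlinearity is needed. Oja's rule on whitened data succeeds with $d^2\,\mathrm{polylog}(d)$ samples, although its objective is constant. With replacement, the same rule fails for every step-size schedule and every number of steps. Both positive results come from the drift that dependent sampling creates along flat directions.

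## 1 Introduction

### 1.1 The Problem and the Background

Let $v\in\mathbb R^d$ be an unknown unit vector. We observe $n$ independent copies of
$$x=s\,v+x^\perp,\qquad x^\perp\sim\mathcal N(0,I-vv^\top),\tag{1}$$
where the source $s$ is independent of $x^\perp$, has mean zero and variance one, and is not Gaussian. Recovering $v$ is known as non-Gaussian component analysis (Blanchard et al., 2006), or as independent component analysis (ICA) with one source. It is a standard model of unsupervised feature learning, and many hardness results in learning theory are built on it.

The classical learning rule picks a contrast function $G$ and runs stochastic gradient ascent on the average of $G(w\cdot x)$ over a sphere (Hyvärinen and Oja, 1998). We call this SGD. Let $k$ be the order of the first non-Gaussian moment of $s$. For $k=4$, Ricci et al. (2025) show that online SGD needs about $d^3$ samples, while the computational threshold is $d^2$. They reach the threshold by smoothing the loss in a data-dependent way, and the gap remains for SGD itself.

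> *Can SGD find a non-Gaussian direction at the computational threshold $n\approx d^{k/2}$, with no explicit smoothing, spectral initialization, or averaging of iterates?*

We answer yes, for every $k$, when the data are reshuffled at each epoch.

### 1.2 Informal Overview of the Results

The table omits logarithmic factors.

| Method | Samples | Reference |
|---|---|---|
| Large-batch FastICA, $k=4$ | at least $d^4$ | Ricci et al. (2025) |
| Online SGD | $d^{k-1}$ | Ben Arous et al. (2021); Ricci et al. (2025) |
| Online SGD on a smoothed loss | $d^{k/2}$ | Damian et al. (2023); Ricci et al. (2025) |
| **SGD without replacement, every $k$** | $d^{k/2}$ | Theorem 1 |
| **Oja's rule without replacement**, $\mathbb Es^4<3$ | $d^2$ | Theorem 2 |
| Oja's rule with replacement | fails | Theorem 3 |

### 1.3 Learning on a Flat Landscape

Our starting point is the picture of Beneventano (2023). Over an epoch without replacement, the first-order noise cancels. The dependence between steps leaves a drift, which decreases the trace of the covariance of the gradients along flat directions. With batch size one and small step size $\eta$, the drift per epoch is
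$$-\frac{\eta^2n}{4}\,\nabla\operatorname{trace}\operatorname{Cov}_i\big(\nabla \ell_i(w)\big),\tag{2}$$
where $\ell_i$ is the loss on the $i$-th sample. That article studies (2) as a regularizer. We use it as an estimator.

The usual preprocessing of ICA supplies the flatness. After centering, a linear term in $G$ contributes nothing to the empirical objective. After whitening, a quadratic term is constant on the sphere. Full-batch gradient descent ignores these terms, but their per-sample gradients are large.

> Without replacement, a flat term in the contrast creates a drift that weights each sample by a function of $\|x\|^2$. This reweighting exposes the hidden direction at the optimal sample size.

### 1.4 Outline of the Remainder of the Article

We review earlier work in §2 and state the recovery theorems in §3. We explain the mechanism in §4, compare the two sampling schemes in §5, and discuss limitations in §6. The appendices contain the proofs.

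## 2 Previous Work and Challenges

**The threshold.** Statistical query and low-degree lower bounds indicate that efficient algorithms need about $d^{k/2}$ samples (Diakonikolas et al., 2017; Mao and Wein, 2021; Dudeja and Hsu, 2024). We use these only as a benchmark. Reweighting by the norm is an old idea for spectral estimators. It goes back to the FOBI method of Cardoso (1989), and appears in Hopkins et al. (2016), Tan and Vershynin (2018), Mao and Wein (2021), Davis et al. (2021), and Dudeja and Hsu (2024). Fourier weights were used for ICA by Goyal et al. (2014). Our contribution is that SGD performs such a reweighting implicitly and that its iterate converges to $v$.

**The role of the noise.** For supervised single-index models, Damian et al. (2023) reach $d^{k/2}$ by explicit smoothing, motivated by the implicit regularization of SGD. Wei et al. (2026) replace smoothing by Langevin noise and iterate averaging, with $d^{\lceil k/2\rceil}$ samples, or $d^{k/2}$ after an additional online phase. They conjecture that mini-batch noise could replace the injected noise. Their Langevin iterates themselves stay nearly orthogonal to $v$. Anticorrelated injected noise is studied by Orvieto et al. (2022).

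**The role of data reuse.** Dandi et al. (2024), Lee et al. (2024), and Arnaboldi et al. (2024) show that reusing a sample implicitly transforms its label. Chen et al. (2025) combine label transformations with weight perturbations to reach the optimal supervised rate. Our drift also comes from the interaction of a sample with itself. Here there are no labels, and the signal lies in the fluctuations of $\|x\|^2$.

**The role of the dependence.** The small-step formula (2) is due to Roberts (2021) and Smith et al. (2021). Beneventano (2023) extends it beyond small curvature and isolates its action along flat directions. Mishchenko et al. (2020) observed that reshuffled iterates leave a minimizer during an epoch and return at its end. We prove directly every expansion that we need.

**The challenges.** For general $k$, formula (2) is not enough. We need all orders in $\eta\|x\|^2$, in a regime where the iterate travels far within an epoch. Moreover, at the threshold the sampling error of the drift is much larger in norm than the signal, and the same data are used throughout. Uniform convergence alone therefore does not control the trajectory.

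## 3 Recovery by SGD Without Replacement

### 3.1 Notations and Setting

The law of $s$ in (1) is fixed and sub-Gaussian, and $d\to\infty$. With $g\sim\mathcal N(0,1)$, let
$$k=\min\{j:\mathbb Es^j\ne\mathbb Eg^j\}\ge3,\qquad \kappa=\mathbb Es^k-\mathbb Eg^k .$$
The order $k$ is finite because the Gaussian law is determined by its moments.

We write $\Lambda=\log d$ and $\hat{\mathbb E}$ for the average over the sample. We set $\mu=\hat{\mathbb E}x$, $\hat\Sigma=\hat{\mathbb E}xx^\top$, and $P_w=I-ww^\top/\|w\|^2$. The superscript $\perp$ denotes projection by $P_v$. The imaginary unit is $\mathrm i$. "With high probability" means with probability $1-o(1)$.

### 3.2 Every Order $k$

We center the data, $\tilde x_i=x_i-\mu$, and use the contrast
$$G(t)=t+\varepsilon\sin(t+b).$$
An *epoch at radius $R$* starts from a vector of norm $R$. It visits the samples in a fresh uniformly random order, makes the steps
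$$w\leftarrow w+\eta\,G'(w\cdot\tilde x_i)\,\tilde x_i,\tag{3}$$
and at its end rescales $w$ to norm $R$.

The algorithm starts from a uniformly random direction and runs $N$ epochs at radius $R_1=\Lambda^{-3}$. It then rescales $w$ and runs $N$ epochs at radius $R_2=\Lambda^{-1}$.

The step size is constant. It is the smallest $\eta\ge d^{-1/2}\Lambda^{-5}$ with $\eta d\in\frac\pi2+2\pi\mathbb Z$, so $\eta=(1+o(1))d^{-1/2}\Lambda^{-5}$.

Let $J=\lfloor(k-1)/2\rfloor$. We call the phase $b$ *admissible* if
$$\kappa\sin\!\big(b+\tfrac{k\pi}2-\tfrac\pi4\big)>0\quad\text{and}\quad\kappa\sin\!\big(b+\tfrac{(k+J-1)\pi}2\big)>0.\tag{4}$$
These are two half-circles offset by an odd multiple of $\pi/4$. Hence a uniformly random phase is admissible with probability at least $1/8$. For every source, one of the eight odd multiples of $\pi/8$ is admissible. For $k=4$ one can take $G(t)=t+\operatorname{sign}(\kappa)\,\varepsilon\cos t$.

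**Theorem 1.** *There are an absolute constant $K$ and a constant $C=C(k)$ with the following property. Fix an admissible $b$, and let*
$$n=\lceil d^{k/2}\Lambda^C\rceil,\quad \varepsilon=n^{-K},\quad r=\eta^{(k-2)/2},\quad h=\frac{\varepsilon\eta}{1-e^{-\eta^2d/2}},\quad N=\Big\lceil\frac{\Lambda^2}{rh}\Big\rceil .$$
*Then, with high probability, the last iterate satisfies $(w\cdot v)^2/\|w\|^2\ge1-1/\log d$. The number of steps is $d^{O(k)}$.*

### 3.3 A Linear Neuron

Now we whiten the data, $\hat x_i=\hat\Sigma^{-1/2}x_i$, and take $G(t)=t^2/2$. SGD becomes the rule of Oja (1982):
$$w\leftarrow\frac{w+\eta\,(w\cdot\hat x_i)\,\hat x_i}{\|w+\eta\,(w\cdot\hat x_i)\,\hat x_i\|}.\tag{5}$$
The empirical objective equals $1/2$ on the whole unit sphere, so the full-batch method never moves.

**Theorem 2.** *Assume $\kappa_4:=\mathbb Es^4-3<0$. There are absolute constants $C,K$ with the following property. Let $d^2\Lambda^C\le n\le d^{O(1)}$ and $\eta=n^{-K}$. Run (5) without replacement for $\lceil 4\Lambda^2/(\eta^2n)\rceil$ epochs from a uniformly random unit vector. Then, with high probability, the last iterate satisfies $(w\cdot v)^2\ge1-1/\log d$.*

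This theorem also covers an unknown invertible mixing matrix. Multiplying the data by such a matrix only applies an orthogonal map to the whitened sample, and (5) is equivariant under orthogonal maps.

If $\kappa_4>0$, apply the same linear update to $d-1$ random orthonormal vectors and re-orthonormalize. The unit normal to their span then satisfies the same conclusion (Appendix D).

## 4 The Nature of the Effect

### 4.1 Dependency

The linear parts of the steps (3) form a walk that returns exactly to its starting point after $n$ steps. We expand in $\varepsilon$ around this walk, so that $\eta$ need not be small.

**Proposition 1.** *Suppose $\sum_i\tilde x_i=0$ and $\|\tilde x_i\|\le2\sqrt d$. Let $S_i=\eta\sum_{j\text{ before }i}\tilde x_j$. Before rescaling, an epoch started at $w$ ends within distance $8\varepsilon^2\eta^2n^2d^{3/2}$ of*
$$w+\varepsilon\eta\sum_i\cos(w\cdot\tilde x_i+S_i\cdot\tilde x_i+b)\,\tilde x_i .$$
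*Let $Y_i=\sum_{j\ne i}(1-e^{\mathrm i\eta\tilde x_i\cdot\tilde x_j})$. The expectation over the order, $\chi_i=\mathbb E\,e^{\mathrm iS_i\cdot\tilde x_i}$, has the form*
$$\chi_i=A_i+e^{-\mathrm i\eta\|\tilde x_i\|^2}\,\overline{A_i},\tag{6}$$
*where $|A_i-1/Y_i|\le33/(\operatorname{Re}Y_i)^2$ whenever $\operatorname{Re}Y_i>0$.*

The norm enters because the other samples sum to $-\tilde x_i$. Near the end of an epoch, the iterate therefore carries the imprint of the samples that it has not yet seen.

By (6), $\chi_i$ is a real multiple of $e^{-\mathrm i\eta\|\tilde x_i\|^2/2}$. On average, each gradient is thus rescaled and evaluated half a step backward. Expanding this shift to first order in $\eta$ gives (2), to first order in $\varepsilon$. In Theorem 1 the shift is nearly of order $\sqrt d$, and we keep it exactly.

### 4.2 Why the Drift Is Stronger than the Gradient

To detect the source, a statistic must collect $k$ powers of $s$. At a random initialization, each power obtained from $w\cdot x$ costs a factor $d^{-1/2}$. The weight $e^{-\mathrm i\eta\|x\|^2}$ contains $\eta s^2$, so it provides two powers for about the same cost. This halves the exponent of the signal.

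The gain lasts until $w\cdot v$ is about $\sqrt\eta$. Near that value, terms of different signs compete and can stop the dynamics. Raising the radius once carries $w\cdot v$ across this region.

## 5 Comparison between SGDs

For Oja's rule, the sampling scheme alone decides whether the direction is learned.

**Theorem 3.** *Let $d^2\Lambda^C\le n\le d^{O(1)}$, with $C$ as in Theorem 2. With high probability over the data, the following holds. Run (5) from a uniformly random unit vector, with independent uniform indices and any step sizes $\eta_t\ge0$ fixed before the run. Then*
$$\sup_{t\ge0}\ \mathbb E\,(w_t\cdot v)^2=O\big(\log d/\sqrt d\big).$$

With replacement and small steps, diffusion erases the overlap at rate $\eta^2d$ per step. Without replacement this diffusion cancels, and the much weaker drift, of rate $\eta^2|\kappa_4|$, determines the limit.

## 6 Conclusions and Limitations

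SGD without replacement finds a non-Gaussian direction at the conjectured computational threshold, up to logarithms, for every order $k$. Reshuffling also turns a rule designed for principal components into one that performs ICA.

Our results concern sample complexity. The number of epochs is a large polynomial that we have not optimized. Theorem 1 assumes isotropic inputs and uses a particular nearly linear contrast, with normalization once per epoch and one change of radius. It says nothing about contrasts such as $\log\cosh$. Theorem 3 concerns the iterate of Oja's rule and does not rule out estimators built from the whole trajectory. In particular, we do not address the conjecture of Wei et al. (2026) on averaged SGD with replacement.

## Appendix A. Dealing with Expectations

Throughout, $d\le n\le d^{O(1)}$, and
$$\delta=\sqrt{d/n},\qquad\nu=n^{-1/2}=\delta/\sqrt d .$$
Constants in $O(\cdot)$ may depend on the law of $s$. The notation $\tilde O(\cdot)$ hides a power of $\Lambda$ whose exponent **does not depend on $C$**. All statements are for large $d$.

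### A.1 Averaging over the Data

**Lemma 1.** *The following hold with high probability.*

*(a) For all $i$, $|s_i|\le\Lambda$, $\big|\|x_i\|^2-d\big|\le\Lambda\sqrt d$, and $|\mu\cdot x_i|=\tilde O(\delta)$. Also $\|\mu\|+\|\hat\Sigma-I\|=\tilde O(\delta)$ and $|v\cdot\mu|=\tilde O(\nu)$.*

*(b) For a given deterministic complex function $f$ with $|f(x)|=O\big(1+s^2+\big|\|x\|^2-d\big|/\sqrt d\big)$,*
$$\sup_{\|w\|\le1}\big\|\nabla_w^l\,(\hat{\mathbb E}-\mathbb E)[f(x)e^{\mathrm iw\cdot x}]\big\|=\tilde O(\delta),\qquad l=0,1,2 .$$

*Proof.* Unit projections of $x$ are uniformly sub-Gaussian. The first two bounds in (a) fail with probability $e^{-\Omega(\Lambda^2)}$ for each $i$. For the third, write $\mu\cdot x_i=\|x_i\|^2/n+n^{-1}\sum_{j\ne i}x_j\cdot x_i$ and condition on $x_i$. The bound on $v\cdot\mu$ is a sub-Gaussian tail bound. The bounds on $\mu$ and $\hat\Sigma$ are (b) with $f=1$ and $w=0$.

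For (b), set $f$ to zero wherever one of the first two bounds in (a) fails. With high probability this changes no sample value, and it changes the expectations by less than any power of $1/d$. Now $|f|=O(\Lambda^2)$. For fixed $w$ and a real unit vector $u$, the variable $f(x)(u\cdot x)^le^{\mathrm iw\cdot x}$ has sub-exponential norm $O(\Lambda^2)$, and it is $\mathrm{poly}(d)$-Lipschitz in $(w,u)$. Bernstein's inequality on a net of $e^{O(d\Lambda)}$ pairs gives the uniform deviation $O\big(\Lambda^2(\sqrt{d\Lambda/n}+d\Lambda/n)\big)$. For $l=2$, quadratic forms suffice because the real and imaginary parts of the Hessian are symmetric. ∎

### A.2 Averaging over the Shuffles

**Lemma 2.** *There is an absolute constant $K_0$ with the following property. Let $M\ge d$, $1/M\le R\le1$, $h\le M^{-K_0}$, and $1\le Nh\le M$. Suppose $\|w_0\|=R$, and $w_{j+1}$ is the rescaling to norm $R$ of*
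$$w_j+h\,\xi(w_j,\pi_j)+e_j .$$
*Assume that the $\pi_j$ are i.i.d. and independent of $w_0$, that $\|e_j\|\le Mh^{3/2}$, and that each $\xi(\cdot,\pi)$ is bounded by $M$ and $M$-Lipschitz on the sphere. Let $V(w)=\mathbb E_\pi\xi(w,\pi)$.*

*Then, with high probability, there is a Lipschitz curve $w(t)$, $0\le t\le Nh$, on the sphere, from $w_0$ to $w_N$, with $\|\dot w-P_wV(w)\|\le1/M$ almost everywhere.*

*Proof.* Expanding the rescaling gives
$$w_{j+1}-w_j=hP_{w_j}\xi(w_j,\pi_j)+O(M^{O(1)}h^{3/2}).$$
Split the epochs into consecutive blocks with lengths $L\in[h^{-1/2},3h^{-1/2}]$. In a block starting at $w$, the iterates stay within $M^{O(1)}\sqrt h$ of $w$. So the increment over the block, divided by $Lh$, equals
$$\frac1L\sum_jP_w\xi(w,\pi_j)+O(M^{O(1)}\sqrt h).$$
Condition on $w$. By Hoeffding's inequality, each coordinate of this average is within $Mh^{1/8}$ of its mean, except with probability $2\exp(-h^{-1/4}/2)$. Take a union bound over the $d$ coordinates and the at most $Mh^{-1/2}$ blocks.

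Join the endpoints of each block by a constant-speed geodesic of duration $Lh$. Its velocity differs from the difference quotient by at most $M^{O(1)}\sqrt h$, and $P_wV(w)$ varies along it by at most the same order. The total error is $M^{O(1)}h^{1/8}$, which is at most $1/M$ for large $K_0$. ∎

## Appendix B. Proof of Proposition 1

The nonlinear parts of all $n$ steps have total norm at most $2\varepsilon\eta n\sqrt d$. Hence, when sample $i$ is visited, the iterate is within this distance of $w+S_i$. Replacing it by $w+S_i$ changes the cosine by at most $4\varepsilon\eta nd$. The linear parts sum to zero, and the first claim follows by summing over $i$.

Generate the order by giving the samples independent uniform times in $[0,1]$. If sample $i$ has time $\tau$, each other sample precedes it independently with probability $\tau$. With $a_j=\eta\tilde x_i\cdot\tilde x_j$, this gives
$$\chi_i=\int_0^1\Pi(\tau)\,d\tau,\qquad\Pi(\tau)=\prod_{j\ne i}(1-\tau+\tau e^{\mathrm ia_j}).$$
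Since $\sum_{j\ne i}a_j=-\eta\|\tilde x_i\|^2$, we have $\Pi(1-\tau)=e^{-\mathrm i\eta\|\tilde x_i\|^2}\overline{\Pi(\tau)}$. This proves (6) with $A_i=\int_0^{1/2}\Pi$.

Put $q_j=1-e^{\mathrm ia_j}$ and $\rho=\operatorname{Re}Y_i$. Then $|q_j|^2=2\operatorname{Re}q_j\le4$, and
$$|1-\tau q_j|^2=1-2\tau(1-\tau)\operatorname{Re}q_j .$$
For $\tau\le1/2$, both $1-\tau q_j$ and $e^{-\tau q_j}$ therefore have modulus at most $e^{-\tau\operatorname{Re}q_j/2}$. They differ by at most $\tau^2|q_j|^2/2=\tau^2\operatorname{Re}q_j$. Replacing the factors one at a time gives
$$|\Pi(\tau)-e^{-\tau Y_i}|\le2\tau^2\rho\,e^{-\tau\rho/2}.$$
The right side integrates to at most $32/\rho^2$. Finally, $\int_0^{1/2}e^{-\tau Y_i}d\tau$ differs from $1/Y_i$ by at most $e^{-\rho/2}/\rho\le1/\rho^2$. ∎

## Appendix C. Proof of Theorem 1

We work on the events of Lemma 1. Note that $\eta\delta\le\nu$ and
$$\delta/r\le\Lambda^{5(k-2)/2-C/2}.\tag{7}$$

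### C.1 (Step 1) The Drift

Let $p(q)=1-e^{-\eta^2q/2}$, so that $h=\varepsilon\eta/p(d)$ and $p(q)\asymp\Lambda^{-10}$ for $q\in[d/2,2d]$. By Proposition 1, for large $K$, each stage satisfies the hypotheses of Lemma 2 with $M=n^4$ and
$$\xi(w,\pi)=p(d)\sum_i\cos(w\cdot\tilde x_i+S_i\cdot\tilde x_i+b)\,\tilde x_i .$$
So each stage is described by a curve of duration $t_*=Nh\in[\Lambda^2/r,2\Lambda^2/r]$ with
$$\dot w=P_wV(w)+O(\nu),\qquad V(w)=p(d)\sum_i\operatorname{Re}\big(\chi_ie^{\mathrm i(w\cdot\tilde x_i+b)}\big)\tilde x_i .\tag{8}$$

By Lemma 1(a), $\eta\tilde x_i\cdot\tilde x_j=\eta x_i\cdot x_j+\tilde O(\nu)$ for all $i,j$. For an independent copy $x'$ of $x$, the matching of $k-1$ moments gives
$$\mathbb E_{x'}e^{\mathrm i\eta x'\cdot x_i}=e^{-\eta^2\|x_i\|^2/2}+O((\eta\Lambda)^k),$$
and $(\eta\Lambda)^k\le d^{-k/2}\le\nu$. Hoeffding's inequality, conditionally on $x_i$, now gives $Y_i/n=p(\|x_i\|^2)+\tilde O(\nu)$ for all $i$, with high probability. By (6),
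$$n\,p(d)\,\chi_i=\frac{p(d)}{p(\|x_i\|^2)}\big(1+e^{-\mathrm i\eta\|x_i\|^2}\big)+\tilde O(\nu).$$

Fix a smooth cutoff $\omega$ that is supported in $[1/2,2]$ and equals $1$ on $[3/4,3/2]$. Define
$$B(q)=\omega(q/d)\frac{p(d)}{p(q)},\qquad T(q)=e^{\mathrm ib}B(q)\,(1+e^{-\mathrm i\eta q}).$$
The function $(1-e^{-a})/(1-e^{-au})$ extends smoothly to $(a,u)\in[0,1]\times[1/2,2]$. Hence $|B^{(l)}|=O(d^{-l})$ and $|T^{(l)}|=O(\eta^l)$ for each fixed $l$.

For any scalars $e_i$ we have $\|n^{-1}\sum_ie_i\tilde x_i\|\le\|\hat\Sigma\|^{1/2}\max_i|e_i|$. Therefore, uniformly in $w$,
$$V(w)=\nabla\operatorname{Im}\hat{\mathbb E}\big[T(\|x\|^2)e^{\mathrm iw\cdot(x-\mu)}\big]+\tilde O(\nu).\tag{9}$$

### C.2 (Step 2) The Signal

Let $\Phi(w)=\mathbb E[T(\|x\|^2)e^{\mathrm iw\cdot x}]$. On the sphere of radius $R\in\{R_1,R_2\}$, this function depends only on $m=w\cdot v$. So $P_w\nabla\Phi=\Psi(m)P_wv$, where $\Psi$ is its derivative in $m$ along the sphere. Put $\psi=\operatorname{Im}\Psi$ and $\varrho=|m|+\sqrt\eta$.

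**Lemma 3.** *The function $\Psi$ is continuous and $|\Psi(m)|=O(|m|+\eta)$. There is a constant $\alpha>0$ such that:*

1. *if $k$ is odd and $|m|\le\sqrt\eta/\Lambda$, then $\psi(m)\ge\alpha r\sqrt\eta$;*
2. *if $k$ is even and $\Lambda\eta/2\le m\le\sqrt\eta/\Lambda$, then $\psi(m)\ge\alpha rm$;*
3. *if $\Lambda\sqrt\eta/2\le m\le R$, then $\psi(m)\ge\alpha rm$.*

*Proof.* Define $\mathcal M[f]=\mathbb Ef(s)-\mathbb Ef(g)$. This functional vanishes on polynomials of degree less than $k$, and $\mathcal M[z^k]=\kappa$.

Replacing $s$ by $g$ makes $\Phi$ radial. Thus, up to a constant, $\Phi$ equals on the sphere
$$\Delta(m,\rho)=\mathbb E\big[e^{\mathrm i\rho\zeta}\,\mathcal M[\gamma]\big],\qquad\gamma(z)=T(q+z^2)e^{\mathrm imz}.$$
Here $\rho=\sqrt{R^2-m^2}$, $q=\|x^\perp\|^2$, and $\zeta$ is the coordinate of $x^\perp$ along a fixed unit vector orthogonal to $v$. So
$$\Psi=\partial_m\Delta-\frac m\rho\,\partial_\rho\Delta .$$
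As $\Delta$ is smooth and even in $\rho$, this expression is continuous up to $\rho=0$.

The $j$-th derivative of $T(q+z^2)$ is a combination of terms $z^{2l-j}T^{(l)}(q+z^2)$ with $j/2\le l\le j$. Hence $|\gamma^{(k)}(z)|=O(\varrho^k(1+|z|)^k)$, uniformly in $q$. Expanding $\gamma$ to degree $k-1$ gives $\mathcal M[\gamma]=O(\varrho^k)$ and
$$\mathcal M[\mathrm iz\gamma]=\kappa\sum_{l=0}^J\frac{\mathrm i^{\,k-2l}\,T^{(l)}(q)\,m^{k-1-2l}}{l!\,(k-1-2l)!}+O(\varrho^k).$$
The first bound and evenness give $|\partial_\rho\Delta|/\rho\le\sup|\partial_\rho^2\Delta|=O(\varrho^k)$. The second computes $\partial_m\Delta=\mathbb E[e^{\mathrm i\rho\zeta}\mathcal M[\mathrm iz\gamma]]$.

In probability, $B(q)\to1$, $\eta(q-d)\to0$, and $R\zeta\to0$. The terms of $T^{(l)}$ in which $B$ is differentiated are $O(\eta^{l-1}/d)=o(\eta^l)$. Since $e^{-\mathrm i\eta d}=-\mathrm i$, bounded convergence gives, uniformly in $m$,
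$$\Psi(m)=\kappa\sum_{l=0}^J\frac{(\Xi_l+o(1))\,\eta^l\,m^{k-1-2l}}{l!\,(k-1-2l)!}+O(\varrho^k),$$
where
$$\Xi_0=(1-\mathrm i)\,\mathrm i^ke^{\mathrm ib},\qquad\Xi_l=\mathrm i^{\,k+l-1}e^{\mathrm ib}\quad(l\ge1).$$
As $k\ge3$, we get $|\Psi|=O(\varrho^2)=O(|m|+\eta)$.

Condition (4) says that $\kappa\operatorname{Im}\Xi_0>0$ and $\kappa\operatorname{Im}\Xi_J>0$.

In cases 1 and 2, $m^2/\eta\le\Lambda^{-2}$, so the term $l=J$ dominates the sum. It has order $r\sqrt\eta$ and $rm$ respectively. The remainder $O(r\eta)$ is of smaller order in both cases.

In case 3, $\eta/m^2\le4\Lambda^{-2}$ and $m\le1/\Lambda$. So the term $l=0$ dominates both the sum and the remainder, and it has order $m^{k-1}\ge rm$. ∎

### C.3 (Step 3) The Sampling Error

Let
$$T^\circ=T(\|x^\perp\|^2),\qquad F(w)=\hat{\mathbb E}[T^\circ e^{\mathrm iw\cdot x}],\qquad D=F-\mathbb EF .$$
We have $|T(\|x\|^2)-T^\circ|=O(\eta s^2)$. Apply Lemma 1(b) to $T^\circ$ and to $(T(\|x\|^2)-T^\circ)/\eta$. This shows that $D$ and its first two derivatives are $\tilde O(\delta)$ on the unit ball, and that
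$$\nabla\hat{\mathbb E}[T(\|x\|^2)e^{\mathrm iw\cdot x}]=\nabla\Phi+\nabla D+\tilde O(\nu),\qquad\hat{\mathbb E}[T(\|x\|^2)e^{\mathrm iw\cdot x}]=F+\tilde O(\eta).$$
Using $\|\mu\|=\tilde O(\delta)$ and $\mu=\mu^\perp+\tilde O(\nu)$, equation (9) becomes
$$V(w)=\operatorname{Im}\big(e^{-\mathrm iw\cdot\mu}\nabla\Phi(w)\big)+Z(w)+\tilde O(\nu),$$
where
$$Z(w)=\operatorname{Im}\Big(e^{-\mathrm iw\cdot\mu}\big[\nabla D(w)-\mathrm i\mu^\perp F(w)\big]\Big).$$
Since $F$ and $\nabla F$ are $O(1)$, the field $Z$ is $\tilde O(\delta)$-bounded and $\tilde O(\delta)$-Lipschitz on the unit ball.

After projection by $P_w$, dropping the factor $e^{-\mathrm iw\cdot\mu}$ in front of $\nabla\Phi$ costs $\tilde O(\delta)(|m|+\eta)$, by Lemma 3. Hence (8) becomes
$$\dot w=\psi(m)P_wv+P_wZ(w)+\tilde O(\delta)\,(|m|+d^{-1/2}).\tag{10}$$

For $w\perp v$, the field $Z$ has two further properties. First, $P_vZ(w)$ depends on the data only through $x_1^\perp,\dots,x_n^\perp$. Second, since $s$ is centered and independent of $x^\perp$,
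$$v\cdot Z(w)=\frac1n\sum_is_i\operatorname{Re}\big(T_i^\circ\, e^{\mathrm iw\cdot(x_i^\perp-\mu^\perp)}\big).\tag{11}$$

### C.4 (Step 4) Decoupling the Overlap

Concatenate the two stages on $[0,2t_*]$, so that $R$ is piecewise constant. Write
$$w=R\big(c\,v+\sqrt{1-c^2}\,u\big),$$
with $u$ a unit vector orthogonal to $v$. The change of radius affects neither $c$ nor $u$. Let $\bar c(t)=\max_{t'\le t}|c(t')|$.

Define a comparison curve on the unit sphere of $v^\perp$ by
$$R\,\dot{\tilde u}=P_{\tilde u}P_vZ(R\tilde u),\qquad\tilde u(0)=u(0).$$
This curve is independent of $s_1,\dots,s_n$. At any fixed time, (11) and the sub-Gaussian tail bound give $|v\cdot Z(R\tilde u)|\le\Lambda\nu$, except with probability $e^{-\Omega(\Lambda^2)}$. Take a union bound over a time grid of mesh $\nu$, and use the bounds on $Z$ between grid points. With high probability,
$$\sup_{t\le2t_*}|v\cdot Z(R\tilde u(t))|=\tilde O(\nu).\tag{12}$$

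Apply $P_uP_v$ to (10). This operator annihilates both $v$ and $w$, so
$$R\sqrt{1-c^2}\;\dot u=P_uP_vZ(w)+\tilde O(\delta)(|c|+d^{-1/2}).$$
Since $\|w-Ru\|\le2|c|$, as long as $\bar c\le1/2$ we have
$$\|\dot u-\dot{\tilde u}\|\le\tilde O(\delta)\big(\|u-\tilde u\|+\bar c+d^{-1/2}\big).$$
By (7), $\tilde O(\delta)\,t_*\le1/4$ for large $C$. Grönwall's inequality then gives $\|u-\tilde u\|\le\bar c+d^{-1/2}$. With (12), this yields
$$|v\cdot Z(w)|\le\tilde O(\delta)(\bar c+d^{-1/2}).$$
The last bound also holds when $\bar c>1/2$, because $\|Z\|=\tilde O(\delta)$.

Taking the inner product of (10) with $v$, we obtain, for almost all $t\le2t_*$,
$$|\dot c-\Gamma(c)|\le\lambda\,(\bar c+d^{-1/2}),\qquad\Gamma(c)=\frac{(1-c^2)\,\psi(Rc)}{R},\tag{13}$$
with $\lambda=\tilde O(\delta)$. By (7), we can fix $C$ so that $\lambda\le r\Lambda^{-3}$. Then $\lambda t_*\le2/\Lambda$.

### C.5 (Step 5) The Two Stages

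With high probability, $1/(\Lambda\sqrt d)\le|c(0)|\le\Lambda/\sqrt d$. Let $c_+=\Lambda^2\sqrt\eta$, so that $R_1c_+=\sqrt\eta/\Lambda$ and $R_2c_+=\Lambda\sqrt\eta$.

**The overlap reaches $c_+$.** Suppose $k$ is odd. While $\bar c\le c_+$, Lemma 3(1) gives $\Gamma(c)\ge\alpha rc_+/2$, and the error in (13) is at most $2r\Lambda^{-3}c_+$. So $c$ increases to $c_+$ in time $O(1/r)$.

Suppose $k$ is even. Replacing $(v,s)$ by $(-v,-s)$ changes neither the data nor $\kappa$, so we may assume $c(0)>0$. Then $R_1c(0)>\Lambda\eta/2$. Lemma 3(2) gives $\Gamma(c)\ge\alpha rc/2$ from slightly below $c(0)$ up to $c_+$. While $\bar c\le2c$, the error in (13) is $O(r\Lambda^{-2}c)$. By continuity, $c$ keeps increasing with $\dot c\ge\alpha rc/4$, and it reaches $c_+$ in time $O(\Lambda/r)$.

In both cases $c=\bar c=c_+$ at some time $t_1<t_*$.

**The overlap does not turn back.** We claim that $c>0.9\,\bar c$ on $[t_1,t_*]$. Otherwise, let $t$ be the first time of equality, and put $c^*=\bar c(t)$. Then $c^*=c(t_2)$ for some $t_2\in[t_1,t]$, and the error in (13) is at most $2\lambda c^*$ on $[0,t]$.

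The curve has crossed every level $y\in(0.9c^*,c^*)$ upward. This forces $\Gamma(y)\ge-2\lambda c^*$, since otherwise $\dot c$ would be negative whenever $c$ is near $y$. By continuity, the bound also holds at the two endpoints. So $\dot c\ge-4\lambda c^*$ on $[t_2,t]$, and
$$c(t)\ge(1-4\lambda t_*)\,c^*>0.9\,c^*,$$
a contradiction.

**The second stage.** It starts with $c>0.9\,\bar c\ge0.9\,c_+$. While $c\ge\bar c/2$, we have $R_2c\ge\Lambda\sqrt\eta/2$. Lemma 3(3) and (13) then give
$$\dot c\ge rc\big(\alpha(1-c^2)-3\Lambda^{-3}\big).$$
This is at least $\frac\alpha2rc(1-c^2)$ whenever $1-c^2\ge\Lambda^{-2}$. In that range $c$ increases, so the condition $c\ge\bar c/2$ persists, and $\log\frac{c^2}{1-c^2}$ grows at rate at least $\alpha r$.

After time $O(\Lambda/r)<t_*$ we have $1-c^2\le1/\Lambda$. The same differential inequality prevents $c$ from leaving this region. The curve ends at the last iterate of the algorithm, which proves Theorem 1. ∎

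## Appendix D. Proof of Theorem 2

### D.1 (Step 1) The Drift

Let $H_i=\hat x_i\hat x_i^\top-I$ and $\gamma=\eta/(1+\eta)$. Then $\sum_iH_i=0$, and $\|H_i\|\le2d$ by Lemma 1. Up to a positive scalar, an epoch with order $\pi$ multiplies $w$ by
$$(I+\gamma H_{\pi(n)})\cdots(I+\gamma H_{\pi(1)})=I+\gamma^2\sum_{j<l}H_{\pi(l)}H_{\pi(j)}+O\big((\gamma nd)^3\big).$$
The double sum has expectation
$$\frac12\sum_{i\ne j}H_iH_j=-\frac12\sum_iH_i^2=-\frac n2(Q-I),\qquad Q=\frac1n\sum_i\|\hat x_i\|^2\hat x_i\hat x_i^\top .$$
This is the drift (2), and $Q$ is the FOBI matrix. For large $K$, Lemma 2 applies with $R=1$, $M=n^4$, and $h=\gamma^2n/2$. It gives a curve of duration at least $\Lambda^2$ with
$$\dot w=-P_wQw+O(n^{-4}).\tag{14}$$

### D.2 (Step 2) The Matrix

We claim that
$$\|Q-(d+2)I-\kappa_4vv^\top\|=\tilde O(d/\sqrt n).\tag{15}$$
Estimates of this kind appear in Mao and Wein (2021) and Davis et al. (2021). We include a proof.

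Let $E_i=\hat\Sigma-x_ix_i^\top/n-I$, which is independent of $x_i$. Then $\|E_i\|=\tilde O(\delta)$. Bernstein's inequality, conditionally on $x_i$, gives $x_i^\top E_ix_i=\tilde O(d/\sqrt n)$ for all $i$. Since $d^2/n\le d/\sqrt n$,
$$q_i:=x_i^\top(I+E_i)^{-1}x_i=\|x_i\|^2+\tilde O(d/\sqrt n).$$
By the Sherman–Morrison formula, $\|\hat x_i\|^2=q_i/(1+q_i/n)=\|x_i\|^2+\tilde O(d/\sqrt n)$. Therefore
$$Q-dI=\hat\Sigma^{-1/2}\,\hat{\mathbb E}\big[(\|x\|^2-d)xx^\top\big]\,\hat\Sigma^{-1/2}+\tilde O(d/\sqrt n).$$
Apply Lemma 1(b) with $f=(\|x\|^2-d)/\sqrt d$. The middle factor is within $\tilde O(d/\sqrt n)$ of its expectation, which is $2I+\kappa_4vv^\top$. Together with $\|\hat\Sigma-I\|=\tilde O(\delta)$, this proves (15).

### D.3 (Step 3) Summing Up

Choose $C$ so that the error in (15) is at most $1/\Lambda$. The smallest eigenvalue of $Q$ is then separated from the others by at least $|\kappa_4|/2$. By the Davis–Kahan theorem, its unit eigenvector $u$ is within $O(1/\Lambda)$ of $\pm v$.

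Let $c=w\cdot u$. With high probability $c(0)\ge1/d$, after choosing the sign of $u$. By (14), for $c>0$,
$$\dot c\ge\tfrac12|\kappa_4|\,c\,(1-c^2)-O(n^{-4}).$$
So $1-c^2\le1/d$ after time $O(\Lambda)$, and at all later times. This proves the theorem.

For $\kappa_4>0$, the normal to a hyperplane evolves by the inverse transpose of the epoch matrix. This reverses the sign of the drift in (14), and the same argument applies to the largest eigenvalue of $Q$. ∎

## Appendix E. Proof of Theorem 3

By Lemma 1, with high probability $d/2\le\|\hat x_i\|^2\le2d$ and $|v\cdot\hat x_i|\le\Lambda+\tilde O(d/\sqrt n)\le2\Lambda$ for all $i$.

For an $n\times d$ standard Gaussian matrix $X$, Chevet's inequality gives
$$\mathbb E\sup_{\|w\|\le1}\|Xw\|_4\le(3n)^{1/4}+\sqrt d .$$
The supremum is $1$-Lipschitz in $X$, so it concentrates. Since $n\ge d^2$, $\hat{\mathbb E}s^4=O(1)$, and $\|\hat\Sigma^{-1/2}\|\le2$, we get $\sup_{\|w\|=1}\hat{\mathbb E}(w\cdot\hat x)^4=O(1)$ with high probability. Fix data with these properties. Expectations below are over one uniform index.

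For a unit vector $w$, put
$$c=w\cdot v,\qquad y=w\cdot\hat x,\qquad z=v\cdot\hat x,\qquad\beta=2\eta+\eta^2\|\hat x\|^2 .$$
Whitening gives $\mathbb Ey^2=1$ and $\mathbb Eyz=c$. By the Paley–Zygmund inequality, $y^2\ge1/2$ with probability bounded below uniformly in $w$. After one step the overlap is
$$c'=\frac{c+\eta yz}{\sqrt{1+\beta y^2}}.$$
Below, $\alpha\in(0,1]$ is a small enough constant.

**Large steps.** If $\eta\ge d^{-1/2}$, then $\beta\ge1/2$ and
$$|c'|\le\frac{|c|}{\sqrt{1+y^2/2}}+\frac{|z|}{\|\hat x\|}.$$
Hence $\mathbb Ec'^2\le(1-\alpha)c^2+O(\Lambda/\sqrt d)$.

**Small steps.** If $\eta\le d^{-1/2}$, then $\beta\le\min\{3,4\eta\sqrt d\}$. The variable $L=2\eta cy(z-cy)$ has mean zero, and
$$c'^2-c^2=L+\frac{y^2\big(\eta^2z^2-\beta L-\eta^2\|\hat x\|^2c^2\big)}{1+\beta y^2}.$$
The first term in the numerator contributes $O(\eta^2\Lambda^2)$ to the expectation. The second contributes $O(\eta^2\Lambda\sqrt d)$, by the fourth-moment bound. The third contributes at most
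$$-\tfrac12\eta^2d\,c^2\,\mathbb E\frac{y^2}{1+3y^2}\le-\alpha\eta^2d\,c^2 .$$

In both cases, for a constant $C'$ that depends on neither $\eta$ nor $w$,
$$\mathbb Ec'^2\le c^2-\min\{1,\eta^2d\}\Big(\alpha c^2-\frac{C'\Lambda}{\sqrt d}\Big).$$
The initial mean square overlap is $1/d$. By induction, $\mathbb E(w_t\cdot v)^2\le C'\Lambda/(\alpha\sqrt d)$ for every $t$. ∎
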